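# Composing Collision and Connectivity Certificates on a Fixed Robot Chain Costs Exponential Acceleration When $D_c>2D_s$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise braking barrier functions for collision avoidance and connectivity are designed for a nominal acceleration $\alpha$. This paper studies how much acceleration $N$ planar double integrators need to honor the composition of these functions from every certified state, with all physical parameters fixed. If the connectivity distance $D_c$ exceeds twice the safety distance $D_s$ and the required graph is a path, every controller needs $2^{\Omega(N)}\alpha$. Conversely, for all ratios $D_c/D_s>1$ outside a set of Hausdorff dimension zero, acceleration $2^{O(N)}\alpha$ makes the product barrier function valid on every graph. If the team may switch among all spanning trees, the requirement drops to $\Theta(N)\alpha$ for every ratio above one. An explicit example is given for $D_c/D_s=4$.

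## I. INTRODUCTION

Robots in a team usually have to stay far enough apart to be safe and close enough to communicate. Each requirement concerns one pair, and a braking distance calculation tells when that pair can meet it [2]. However, a robot belongs to many pairs and has only one bounded actuator. It is therefore important to know how much of the pairwise guarantee survives composition.

Wang, Ames and Egerstedt [1] composed pairwise barrier functions using products for AND and sums for OR. Their Lemma 4.1 asserts that the product is a valid barrier function for every required graph. The argument is that the input appears in its derivative, which leaves the size of the necessary input undetermined. Later work introduced nonsmooth and smoothed compositions [3], [4], conditions under which several barriers share an input [5], [6], and an exact infeasibility test at a given state [7]. The closest lower bound we know is due to Wu et al. [8, App. A.8]. They showed that a row of more than $1+1/\theta$ robots defeats collision barriers that use a fraction $\theta$ of the available acceleration. The required acceleration thus grows at least linearly in $N$.

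This paper makes three contributions for planar double integrators. First, when $D_c>2D_s$, the lower bound is raised from linear to exponential by requiring only that the robots stay linked in a fixed chain. An exponential bound persists if the braking curve is replaced by any positive nondecreasing function. Second, a matching upper bound $2^{O(N)}$ is proved for all graphs, outside a zero-dimensional set of ratios $D_c/D_s$. Third, the OR over all spanning trees is shown to need only linear acceleration, using a switching controller.

Several ideas are borrowed. Struts, cables and stresses come from tensegrity theory [10], and stresses describe the critical configurations of hard spheres in [11]. The exponential upper bound follows Yomdin's approach to near-critical values [12]. Online reselection of a spanning tree was used for single integrators in [9].

Section II defines the required acceleration. Section III proves the exponential lower bound, and Section IV proves the two upper bounds. Section V treats the distances used in the experiments of [1], and Section VI concludes.

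## II. PAIRWISE CERTIFICATES AND REQUIRED ACCELERATION

Consider $N\ge2$ robots with dynamics $\dot p_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^2$, and let $d_{ij}=\|p_i-p_j\|$. Lengths are scaled so that
$$D_s=1,\qquad D_c=\rho>1 .$$

Let $\mathcal G$ be the required graph. Every pair of robots gives a constraint $e$, called a *strut*, with gap $g_e=d_{ij}-1$. Every edge of $\mathcal G$ gives a further constraint, called a *cable*, with gap $g_e=\rho-d_{ij}$. Both kinds of barrier function in [1] have the form
$$h_e=2\sqrt{\alpha g_e}+\dot g_e .$$
With a speed limit $\beta>0$, the certified set is
$$\mathcal T(\mathcal G)=\{(p,v):\ g_e>0,\ h_e>0\ \text{for all } e,\ \ \|v_i\|\le\beta\ \text{for all } i\}.$$
On this set the composite barrier function is $B=\prod_e h_e$. The OR over all spanning trees $T$ certifies the set $\tilde{\mathcal T}=\bigcup_T\mathcal T(T)$.

*Definition 2.1:* A state is *$A$-recoverable* if some measurable input with $\|u_i\|\le A$ keeps all gaps nonnegative for all $t\ge0$. The *required acceleration* $A^*(\mathcal G)$ is the infimum of those $A$ for which every state of $\mathcal T(\mathcal G)$ is $A$-recoverable. The number $\tilde A^*_N$ is defined in the same way for $\tilde{\mathcal T}$, with the spanning tree allowed to change over time.

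*Definition 2.2:* $B$ is *valid at acceleration $A$* if, for some locally Lipschitz class $\mathcal K$ function $\gamma$,
$$\max_{\|u_i\|\le A}\dot B+\gamma(B)\ge0\quad\text{on }\mathcal T(\mathcal G).$$

The Lipschitz condition lets the comparison argument keep $B$ positive. Our lower bounds allow the robots to leave the certified set and to exceed the speed limit. Our controllers do neither, and they rely on the following estimates.

**Lemma 2.1.** *Let $b=2\alpha+4\beta^2$. Apply $u=-\lambda v+\mu w$ from a state of $\mathcal T(\mathcal G)$, where $\lambda,\mu>0$ and $\mu\|w_i\|\le\lambda\beta$ at all times. As long as all $g_e$ and $h_e$ are positive, we have $\|v_i\|\le\beta$, $\|u_i\|\le2\lambda\beta$, and*
$$\dot h_e\ \ge\ \nabla g_e\cdot u-b\ =\ -\lambda h_e+2\lambda\sqrt{\alpha g_e}+\mu\nabla g_e\cdot w-b. \tag{1}$$
*Moreover, if $h_e\ge\eta>0$ on $[0,t]$, then $g_e\ge\min\{g_e(0),\eta^2/(4\alpha)\}$ on $[0,t]$.*

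*Proof:* If $\|v_i\|\ge\beta$, then $v_i\cdot u_i\le0$. This gives the first two claims.

Next, $\dot h_e=\sqrt{\alpha/g_e}\,\dot g_e+\ddot g_e$. The first term exceeds $-2\alpha$ because $h_e>0$. The second differs from $\nabla g_e\cdot u$ by at most $\|v_i-v_j\|^2/d_{ij}\le4\beta^2$. This proves (1).

Finally, $\dot g_e=h_e-2\sqrt{\alpha g_e}$ is positive whenever $g_e<\eta^2/(4\alpha)$. ∎

Hence a controller of this form keeps the state certified if it bounds every $h_e$ away from zero on bounded time intervals.

## III. EXPONENTIAL LOWER BOUND FOR A FIXED CHAIN

This section first relates the required acceleration to a static quantity. That quantity is then made exponentially large by arranging the robots into a sequence of levers.

### A. Stresses and Leverage

*Definition 3.1:* A *stress* on a nonempty set $S$ of constraints is a family of weights $\omega_e>0$, $e\in S$. Its *resultant* and *leverage* are
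$$F=\sum_{e\in S}\omega_e\nabla g_e,\qquad \Lambda=\frac{\sum_{e}\omega_e}{\sum_i\|F_i\|}\in(0,\infty].$$
A configuration is *tight on $S$* if the gaps in $S$ vanish, their gradients are linearly independent, and all other gaps are positive.

Mechanically, a strut pushes its two robots apart with force $\omega_e$, and a cable pulls them together. Then $F_i$ is the net force on robot $i$.

**Lemma 3.1.** *Let $p^0$ be tight on $S$ and carry a stress on $S$ of leverage $\Lambda$. Let $A<2\alpha\Lambda$. Then from some state of $\mathcal T(\mathcal G)$, every input bounded by $A$ makes a gap in $S$ negative. Also, $B$ is not valid at acceleration $A$.*

*Proof:* Scale the stress so that $\sum\omega_e=1$, and put $\Gamma=\sum\omega_eg_e$. By independence, there is a vector $w$ with $\nabla g_e(p^0)\cdot w=1$ for all $e\in S$. Choose $\sigma\in(0,1)$ with $A<2\alpha\sigma^2\Lambda$, and start from
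$$p=p^0+\varepsilon w,\qquad v=-2\sigma\sqrt{\alpha\varepsilon}\,w .$$
For $e\in S$, we have $g_e=\varepsilon+O(\varepsilon^2)$ and $h_e=2(1-\sigma)\sqrt{\alpha\varepsilon}+O(\varepsilon^{3/2})$. As $\varepsilon\to0$, the other gaps stay bounded away from zero and $v\to0$. So the state is certified for small $\varepsilon$.

At time $t=\sqrt{\varepsilon/\alpha}/\sigma$, any admissible input gives
$$p(t)=p^0-\varepsilon w+r,\qquad \|r_i\|\le \frac{A\varepsilon}{2\alpha\sigma^2}.$$
Therefore
$$\Gamma(p(t))\le\varepsilon\Big(\frac{A}{2\alpha\sigma^2\Lambda}-1\Big)+O(\varepsilon^2)<0,$$
which proves the first claim.

For the second claim, keep the same $p$. By independence, choose $v=O(\sqrt\varepsilon)$ so that $h_e=\varepsilon/\omega_e$ for all $e\in S$. This state is also certified for small $\varepsilon$. For $e\in S$,
$$\dot h_e=-2\alpha+\nabla g_e(p^0)\cdot u+O(\sqrt\varepsilon),$$
while $\dot h_e/h_e=O(1)$ for $e\notin S$. Thus, uniformly over admissible inputs,
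$$\varepsilon\dot B/B\le-2\alpha+A/\Lambda+O(\sqrt\varepsilon).$$
So $B\to0$ and $\max_u\dot B/B\to-\infty$. This contradicts validity, since $\gamma(B)/B$ is bounded near zero. ∎

### B. A Sequence of Levers

Assume $\rho>2$. The construction uses two kinds of straight *members*. A *rod* has integer length and carries robots at spacing $1$. A *rope* has length in $\rho\mathbb Z$ and carries robots at spacing $\rho$. Both have robots at their endpoints, and members with a common endpoint share that robot. Let $S$ consist of the struts between consecutive robots of rods and the cables between consecutive robots of ropes.

Fix an angle $\phi_0\in(0,\pi/180]$ so small that
$$\rho\left(\tfrac12\cos3\phi_0-\tan3\phi_0\right)>1. \tag{2}$$
For an integer $m$, let $k=\lceil m\rho/\sqrt2\rceil$. Let $\psi$ be the base angle of the isosceles triangle with legs $k$ and base $m\rho$. Fix $m$ so large that $45^\circ\le\psi\le46^\circ$, that $\rho/k\le\phi_0$, and that some $\phi\in[\phi_0,2\phi_0]$ satisfies
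$$k\sin\psi/\cos\phi\in\rho\left(\mathbb Z+\tfrac12\right). \tag{3}$$
All these constants depend only on $\rho$.

Let $n$ be odd. We place $n$ copies $U_jV_jW_j$ of this triangle from left to right, with the apex $V_j$ pointing alternately up and down. A prime denotes reflection in the horizontal axis. Start with $U_1=(0,3k)$. Given $U_j$, put $\chi_j=(-1)^{j-1}$ and
$$V_j=U_j+k\big(\cos(\psi+\phi_j),\ \chi_j\sin(\psi+\phi_j)\big),$$
$$W_j=U_j+m\rho\big(\cos\phi_j,\ \chi_j\sin\phi_j\big).$$

Choose the tilt $\phi_j\in[\phi,\phi+\rho/k]$ so that $\|V_j-V_j'\|$ is a multiple of $\rho$ for odd $j$ and an integer for even $j$. This is possible because $\cos(\psi+\phi_j)>1/2$, so the height of $V_j$ sweeps an interval of length at least $\rho/2$.

For $j<n$, place $U_{j+1}$ on the vertical line through $W_j$, at an even integer distance from $W_j$. Choose its height within $1$ of $2k$ if $j$ is odd, and within $1$ of $3k$ if $j$ is even.

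The members are listed below, and their mirror images are included.

| Member | Segment | Kind |
|---|---|---|
| legs | $U_jV_j$ and $V_jW_j$ | rod |
| base | $U_jW_j$ | rope |
| post | $W_jU_{j+1}$, for $j<n$ | rod |
| initial post | $U_1U_1'$ | rod |
| fulcrum | $V_jV_j'$ | rope for odd $j$, rod for even $j$ |

These members carry at most $25kn$ robots. For any $N\ge25kn$, place the spare robots at $W_n'+(ia,0)$, $i=1,2,\dots$, where $1<a<\rho-1$.

**Lemma 3.2.** *The robots can be numbered so that this configuration is tight on $S$ for the path $P_N$ with edges $\{i,i+1\}$.*

*Proof:* *Separation.* We show that all distances exceed $1$, except between consecutive robots of a rod. This is clear within one member. It is also clear for the spare robots, since no member extends to the right of $W_n$.

Members that do not meet are separated horizontally or vertically by at least $k/2$. Indeed, every leg has horizontal and vertical extent above $0.6k$. In the upper half, odd triangles lie at heights at least $3k-1$, and even triangles lie at heights between $k$ and $2k+1$.

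Two rods with a common endpoint form an angle of at least $88^\circ$. As this exceeds $60^\circ$, their other robots are more than $1$ apart. A rope forms an angle of at least $41^\circ$ with each member sharing an endpoint. Its other robots are therefore at least $\rho\sin41^\circ>1$ from that member.

The only remaining case is an odd fulcrum crossing a base. In the upper half, the crossing lies at depth $k\sin\psi/\cos\phi_j$ below $V_j$. This differs from the value in (3) by at most $\rho\sin3\phi_0/\cos^23\phi_0$. The robots of the fulcrum lie at depths in $\rho\mathbb Z$, so their distance from the line of the base is at least the left side of (2). The lower half is symmetric.

*Independence.* Suppose that a linear combination of the gradients in $S$ vanishes. Balance at the interior robots makes its coefficients constant along each member. Only two members meet at $W_n$ and they are not parallel, so both have coefficient zero. The same then holds for the two remaining members at $V_n$, and then for the post at $U_n$. Repeating this from right to left in both halves shows that all coefficients vanish.

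*Numbering.* We need a route through all robots that uses every cable of $S$ and whose other steps are shorter than $\rho$. Along a chain of rods, a step may skip one robot, since $2<\rho$. In particular, consecutive robots $r_0,\dots,r_l$ can be *toured* from $r_0$ to $r_1$ by going out on even indices and returning on odd ones.

For $j<n$, call the chain $V_jW_jU_{j+1}V_{j+1}$, or its mirror image, an *arm*. An arm can be covered in two ways.

1. One route runs from $W_j$ to $U_{j+1}$ and covers everything except the apexes. It tours the first leg from $W_j$, skips over $W_j$, follows the post, skips over $U_{j+1}$, and tours the second leg in reverse.
2. One route runs from $W_j$ to $U_{j+1}$ through every second robot of the post, whose length is even. A second route runs from $V_j$ to $V_{j+1}$ through all other robots of the arm.

Use the second way on upper arms with odd $j$ and on lower arms with even $j$. Use the first way elsewhere. Adding the bases and fulcrums gives three disjoint routes:
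$$R:\ U_1\to W_n,\qquad R':\ U_1'\to W_n',$$
$$Q:\ V_1'\to V_1\to V_2\to V_2'\to V_3'\to\cdots\to V_n'\to V_n .$$
Together they use every cable of $S$.

To join them, start next to $V_1$ on the leg $U_1V_1$ and descend to $U_1$. Follow $R$, then the leg $W_nV_n$, then $Q$ backwards. From $V_1'$, follow the leg towards $U_1'$ and skip over $U_1'$. Tour the initial post in reverse, omitting $U_1$ and ending at $U_1'$. Follow $R'$, and tour the last lower leg from $W_n'$, omitting $V_n'$. The first spare robot, if any, is now within distance $1+a<\rho$. Visit the spare robots in order. ∎

**Lemma 3.3.** *This configuration carries a stress on $S$ with weight $1$ on the initial post, weight at least $1/2$ on the first base, and*
$$\sum_i\|F_i\|=2f_n,\qquad\text{where } 0<f_n\le(1-\phi_0)^n .$$

*Proof:* Use a constant weight on each member and equal weights on mirror images. Then all interior robots are balanced. Give the initial post weight $f_0=1$, and let $f_j$ be the weight of the post $W_jU_{j+1}$.

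Give the members $U_jV_j$, $V_jW_j$ and $U_jW_j$ the respective weights
$$\frac{H_j}{\cos(\psi+\phi_j)},\qquad\frac{H_j}{\cos(\psi-\phi_j)},\qquad\frac{H_j}{\cos\phi_j}.$$
The horizontal forces then cancel at all three vertices. The vertical forces cancel at $U_j$ and $W_j$ when
$$f_{j-1}=H_j\big(\tan(\psi+\phi_j)-\tan\phi_j\big),\qquad f_j=H_j\big(\tan(\psi-\phi_j)+\tan\phi_j\big).$$
These equations define $H_j,f_j>0$ recursively, and they give
$$\frac{f_j}{f_{j-1}}=\frac{\cos(\psi+\phi_j)}{\cos(\psi-\phi_j)}\le1-\tan\psi\tan\phi_j\le1-\phi_0 .$$

The legs push $V_j$ vertically with force $f_{j-1}+f_j$, upward for odd $j$ and downward for even $j$. A fulcrum of this weight balances them, since it is a rope in the first case and a rod in the second.

Only $W_n$ and $W_n'$, which have no post, are unbalanced. Each has a net force of magnitude $f_n$. The first base has weight $\cos(\psi+\phi_1)/\sin\psi>1/2$. ∎

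### C. The Lower Bound

The three lemmas combine into the main theorem.

**Theorem 3.4.** *For every $\rho>2$ there are $c>0$ and $N_0$ such that the following hold for the path $P_N$ whenever $N\ge N_0$.*

*(a) For all $\alpha,\beta>0$, we have $A^*(P_N)\ge2^{cN}\alpha$, and $B$ is not valid at any acceleration below $2^{cN}\alpha$.*

*(b) For all $s>0$ and $A<2^{cN}s^2$, there is a state with all gaps positive that is not $A$-recoverable and in which only one robot moves. That robot has speed $s$, is farther than $2$ from all others, and has zero range rate to its two neighbors in $P_N$.*

*Proof:* Take the largest odd $n$ with $25kn\le N$, and let $p^0$ be the configuration above. By Lemma 3.3, there is $c=c(\rho)>0$ such that $1/(2\rho f_n)\ge2^{cN}$ for large $N$. The leverage is at least $1/(2f_n)$, so (a) follows from Lemmas 3.1 and 3.2.

For (b), pick the robot nearest to the point one quarter of the way from $U_1$ to $W_1$. It is farther than $2$ from all others, since $\rho>2$ and $k\ge\rho/\phi_0>50\rho$. Give it speed $s$ perpendicular to the base, and keep the others at rest.

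Let $\Gamma=\sum\omega_eg_e$, and let $\omega\ge1/2$ be the weight of this base. Every admissible input gives $p(t)=p^0+tv+r$ with $\|r_i\|\le At^2/2$. Hence
$$\Gamma(p(t))=-2\omega\big(\sqrt{\rho^2+s^2t^2}-\rho\big)+F\cdot r+O(t^3)\le\Big(Af_n-\frac{s^2}{2\rho}\Big)t^2+O(t^3).$$
For a small fixed $t$, this is negative uniformly in the input. By continuity, the same is true from all nearby initial states.

It remains to find a nearby state of the stated form. Take $w$ as in Lemma 3.1, and replace the entry of the moving robot by the average of the entries of its two neighbors. The three robots are collinear, so we still have $\nabla g_e\cdot w=1$ on $S$. For small $\varepsilon>0$, all gaps are positive at $p^0+\varepsilon w$, and the moving robot is the midpoint of its neighbors. Direct its velocity perpendicular to the line through them. ∎

Part (a) shows that the guarantee in [1, Lemma 4.1] fails under the input bound $\alpha$, and under any bound that is subexponential in $N$.

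Part (b) shows that retuning the pairwise functions does not remove the exponential growth. Consider any conditions $\dot g_e+\kappa(g_e)>0$, where $\kappa$ is a fixed positive nondecreasing function on $(0,\infty)$. Examples are a reduced value of $\alpha$ and high-order barrier functions [15] built on the gaps. These conditions accept the state in (b) whenever $s<\min\{\beta,\kappa(1)\}$.

## IV. MATCHING UPPER BOUNDS

### A. Fixed Connectivity Graphs

Next we show that superexponential leverage occurs only at very rare ratios.

*Definition 4.1:* Let $0<\varepsilon\le1$. A ratio $\rho$ is *$(N,\varepsilon)$-degenerate* if some configuration of at most $N$ points, with mutual distances at least $1$, carries a stress of leverage at least $1/\varepsilon$ on a set of struts and cables whose gaps lie in $[0,\varepsilon]$.

Two published facts will be used. Let $X\subset\mathbb R^\nu$, $\nu\ge2$, be the zero set of a polynomial of degree $d\ge2$.

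- $X$ has at most $d(2d-1)^{\nu-1}$ connected components [13].
- A component of $X$ that lies in a ball of radius $R$ has geodesic diameter at most $2Rc_\nu d(4d-5)^{\nu-2}$, where $c_\nu=O(\sqrt\nu)$ depends only on $\nu$ [14].

**Lemma 4.1.** *For every $\bar\rho\ge2$ there is $C_1$ such that, for all $N\ge2$ and $\varepsilon\in(0,1]$, the $(N,\varepsilon)$-degenerate ratios in $[1,\bar\rho]$ are covered by $C_1^N$ intervals of length $C_1^N\varepsilon$.*

*Proof:* Implied constants depend on $\bar\rho$. We may assume $\varepsilon\le1/(2N^2\bar\rho)$, as otherwise one interval suffices. We may also assume that the stressed constraints form a connected graph $S$, because some component has leverage at least that of the whole.

We first count the possible graphs. Each point occupies its own cell in a square grid of side $1/2$. Each edge has length at most $\bar\rho$, so it has $O(1)$ possible cell offsets. Explore $S$ breadth first, recording at each point the offsets and kinds of its edges. This record determines $S$ up to isomorphism. Hence there are $2^{O(N)}$ graphs, each with $O(N)$ edges.

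Fix one of them. Take as unknowns $\rho$, the points $p_i$, vectors $y_i,n_e\in\mathbb R^2$, and scalars $z_e,\xi_e$. Write $\omega_e=\xi_e^2$. Let $\ell_e=1+\varepsilon z_e$ for a strut and $\ell_e=\rho-\varepsilon z_e$ for a cable. For each $e$ with endpoints $i,j$, impose
$$p_i-p_j=\ell_en_e,\qquad\|n_e\|^2=1,\qquad 0\le z_e\le1 .$$
Impose also
$$p_1=0,\qquad\sum\omega_e=1,\qquad F=\varepsilon y,\qquad\|y_i\|\le1,\qquad1\le\rho\le\bar\rho,$$
where $F$ is the resultant expressed in the $\xi_e$ and $n_e$. Every degenerate ratio arising from $S$ occurs in a solution.

Each range restriction is a quadratic inequality, which becomes an equation after adding a squared slack variable. All equations then have degree at most $3$. Their sum of squares is a polynomial of degree $6$ in $O(N)$ variables, and its zero set $X$ lies in a ball of radius $O(N^2)$. By the two cited facts, $X$ has $2^{O(N)}$ components, each of geodesic diameter $2^{O(N)}$.

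Let $\omega_c$ be the total weight of the cables. On $X$ we have $\|p_i\|\le N\bar\rho$, and so
$$\tfrac12\ \ge\ F\cdot p=\sum_{\text{struts}}\omega_e\ell_e-\sum_{\text{cables}}\omega_e\ell_e\ \ge\ 1-(1+\bar\rho)\omega_c .$$
Thus $\omega_c\ge1/(2+2\bar\rho)$.

Along a unit speed curve in $X$, we have $n_e\cdot(\dot p_i-\dot p_j)=\dot\ell_e$ almost everywhere. Multiplying by $\omega_e$ for struts and by $-\omega_e$ for cables, and summing, gives
$$\omega_c\dot\rho=\varepsilon\Big(\sum_e\omega_e\dot z_e-y\cdot\dot p\Big).$$
Therefore $|\dot\rho|=O(\varepsilon\sqrt N)$. On each component, $\rho$ thus ranges over an interval of length $2^{O(N)}\varepsilon$. ∎

**Theorem 4.2.** *There is a set $Z\subset(1,\infty)$ of Hausdorff dimension zero with the following property. For $\rho\in(1,\infty)\setminus Z$ there is $C=C(\rho,\beta^2/\alpha)$ such that, for every graph $\mathcal G$ on $N$ robots, $B$ is valid at acceleration $2^{CN}\alpha$. A smooth feedback within this bound renders $\mathcal T(\mathcal G)$ forward invariant, so $A^*(\mathcal G)\le2^{CN}\alpha$.*

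*Proof:* Let $Z$ consist of the ratios that, for every $K\ge1$, are $(N,K^{-N})$-degenerate for some $N\ge2$. Fix $\delta>0$. By Lemma 4.1, the $\delta$-dimensional Hausdorff content of $Z\cap[1,\bar\rho]$ is at most
$$\sum_{N\ge2}C_1^N(C_1/K)^{\delta N},$$
which tends to zero as $K\to\infty$. So $Z$ has dimension zero.

For $\rho\notin Z$, choose $K$ such that $\rho$ is never $(N,K^{-N})$-degenerate, and put $\varepsilon=K^{-N}$. Consider a configuration with all gaps positive. Every convex combination $F$ of the gradients with $g_e\le\varepsilon$ has $\sum_i\|F_i\|>\varepsilon$. By the minimax theorem, there is $w$ with
$$\|w_i\|\le1,\qquad\nabla g_e\cdot w>\varepsilon\ \text{ whenever }g_e\le\varepsilon. \tag{4}$$
The same $w$ works in a neighborhood, and (4) is convex in $w$. A partition of unity therefore gives a smooth field $w(p)$ satisfying (4).

Apply Lemma 2.1 with
$$\mu=b/\varepsilon,\qquad\lambda=\mu\max\{1/\beta,\ 2/\sqrt{\alpha\varepsilon}\}.$$
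If $g_e\le\varepsilon$, then $\mu\nabla g_e\cdot w\ge b$. Otherwise $2\lambda\sqrt{\alpha g_e}\ge4\mu\ge b-\mu\nabla g_e\cdot w$. In both cases (1) yields $\dot h_e\ge-\lambda h_e$.

This proves invariance. There are fewer than $N^2$ constraints, so it also gives $\dot B\ge-N^2\lambda B$. The input is bounded by $2\lambda\beta=O(K^{3N/2})\alpha$. ∎

For $\rho>2$ outside $Z$, Theorems 3.4 and 4.2 give
$$A^*(P_N)=2^{\Theta(N)}\alpha .$$
Up to the constant in the exponent, the path is then as demanding as any graph.

### B. Dynamical Connectivity Graphs

The levers force distant robots to keep a direct link even though they are already connected through their neighbors. Allowing the tree to change removes this obstruction.

**Theorem 4.3.** *Let $\rho>1$ and $\theta=\sqrt{\alpha(\rho-1)}$. Then*
$$(N-1)\alpha\ \le\ \tilde A_N^*\ \le\ 2\rho\,(2\alpha+4\beta^2)\max\{1,3\beta/\theta\}\,N .$$
*Within the upper bound, a feedback that reselects its spanning tree periodically keeps the state in $\tilde{\mathcal T}$.*

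*Proof:* The lower bound is the row of robots from [8]. Place the robots on a line at spacing $1$, with weight $1$ on each tight strut. The leverage is $(N-1)/2$. By Lemma 3.1, a collision is unavoidable from some state of $\mathcal T(P_N)$ if $A<(N-1)\alpha$.

For the upper bound, put
$$\mu=b,\qquad\lambda=bN\rho\max\{1/\beta,3/\theta\},\qquad A=2\lambda\beta .$$
Choose a period $\tau>0$ with $(b+2A)\tau\le\theta/2$ and $2\beta\tau\le(\rho-1)/2$. For a pair with $1<d_{ij}<\rho$, write $h_{ij}$ for its strut barrier and $\bar h_{ij}$ for its cable barrier. Then
$$h_{ij}+\bar h_{ij}=2\sqrt{\alpha(d_{ij}-1)}+2\sqrt{\alpha(\rho-d_{ij})}\ge2\theta. \tag{5}$$

Suppose a period starts in $\tilde{\mathcal T}$. The pairs with $d_{ij}<\rho$ and $\bar h_{ij}>0$ form a connected graph. Take a maximum spanning tree $T$ for the weights $\bar h_{ij}$. Call a tree edge *strong* if $\bar h_{ij}\ge\theta$ and *weak* otherwise. The components formed by the strong edges are *clusters*.

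By maximality of $T$, a pair in different clusters has $d_{ij}\ge\rho$ or $\bar h_{ij}<\theta$. In the latter case, $h_{ij}>\theta$ by (5).

Keep $T$ and these labels for the whole period. Define $w(p)$ by $w_1=0$ and
$$w_i-w_j=\begin{cases}p_i-p_j&\text{on strong edges},\\ p_j-p_i&\text{on weak edges}.\end{cases}$$
This field dilates every cluster and shortens every weak edge. It satisfies $\|w_i\|\le N\rho$ on $\mathcal T(T)$, so Lemma 2.1 applies to $u=-\lambda v+\mu w$. Each constraint of $T$ falls under one of three cases.

1. It is a strut within a cluster, or the cable of a weak edge. Then $\nabla g_e\cdot w=d_{ij}>1$, and (1) gives $\dot h_e\ge-\lambda h_e$.
2. It is a strut with $d_{ij}\ge\rho$ at the start. Then $g_e\ge(\rho-1)/2$ throughout the period. So $2\lambda\sqrt{\alpha g_e}\ge3bN\rho\ge b-\mu\nabla g_e\cdot w$, and again $\dot h_e\ge-\lambda h_e$.
3. It has $h_e\ge\theta$ at the start. Since $\dot h_e\ge-b-2A$, it keeps $h_e\ge\theta/2$ throughout the period.

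By Lemma 2.1, the state stays in $\mathcal T(T)$ through the end of the period. Induction over the periods completes the proof. ∎

This theorem concerns the set certified by the OR composition. It does not assert the barrier inequality for the particular sum of products used in [1].

## V. AN EXAMPLE AT THE EXPERIMENTAL RATIO

The construction in Section III covers every $\rho>2$, at the price of a very small constant $c$. The experiments in [1] use $D_s=0.15$ m and $D_c=0.6$ m, so $\rho=4$. At this ratio there are more efficient levers with integer vertices:
$$U_1=(0,16),\qquad V_1=(10,40),\qquad W_1=(80,16),$$
$$U_2=(80,14),\qquad V_2=(85,2),\qquad W_2=(120,14).$$
Repeat these with horizontal period $120$, and use the members listed in Section III-B. The leg lengths are $26,74$ and $13,37$. The bases have lengths $80$ and $40$, the fulcrums have lengths $80$ and $4$, and the posts have length $2$.

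The conditions used in Lemma 3.2 can be checked directly:

- Members that do not meet are at least $2$ apart.
- Rods meet at angles above $90^\circ$.
- An acute angle involving a rope has sine at least $12/37>1/4$.
- At a crossing, the abscissae of the base robots differ from that of the fulcrum by at least $2$.

The independence and numbering arguments are unchanged.

Each apex divides its base horizontally in the ratio $1:7$, so $f_j=7^{-j}$. The initial post and the first mirror pair of levers already have total weight
$$32+2\Big(26\cdot\tfrac{13}{12}+74\cdot\tfrac{37}{84}+20\cdot\tfrac5{12}\Big)+20\cdot\tfrac87>193 .$$
With $n=2q+1$, the configuration has $N=386q+290$ robots. Lemma 3.1 then gives
$$A^*(P_N)\ge193\cdot7^{2q+1}\alpha\qquad\text{for all }q\ge0 .$$

For $N=1062$, the fixed chain needs more than $3.2\times10^6\,\alpha$, whereas the collinear example gives only $1061\,\alpha$. If $\beta^2\le\alpha D_s/3$, Theorem 4.3 shows that the same team needs less than $2.9\times10^4\,\alpha$ when it may change its tree.

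## VI. CONCLUSION AND FUTURE WORK

For $D_c>2D_s$, composing pairwise safety and connectivity certificates on a fixed chain requires exponential acceleration. Outside a zero-dimensional set of ratios, exponential acceleration also suffices on every graph. Switching among spanning trees reduces the requirement to linear for every $D_c>D_s$.

These are worst-case results about exact constraint satisfaction and feasibility of the barrier inequality. They do not imply large violations, since braking every robot at rate $A$ changes each distance by at most $\beta^2/A$. This paper does not determine the growth rate for the path when $D_s<D_c\le2D_s$, the best constant in the exponent, or the behavior at the exceptional ratios.
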